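# A short proof of the optimal rate of network membership estimation under severe degree heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ke and Wang determined, up to a logarithmic factor, the minimax rate of membership estimation in the degree-corrected mixed membership model. The main difficulty is a row-wise bound for the leading eigenvectors of the regularized graph Laplacian, with the correct dependence on the degree of each node. We derive this bound from Bernstein's inequality and one deterministic lemma, which describes the effect of isolating a node of a graph. The argument treats all leading eigenvectors together, allows a growing number of communities, and needs a weaker signal condition than the original. We also give short proofs of the node-wise error bound and the matching lower bound.

**Keywords.** Assouad's method, DCMM, entry-wise eigenvector analysis, graph Laplacian, leave-one-out.

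**AMS 2010 subject classification.** 62C20, 62H30, 60B20.

## 1 Introduction

Mixed membership estimation asks how strongly each node of a network is affiliated with each of $K\ge 2$ communities (Airoldi et al., 2008). The data are the adjacency matrix $A\in\{0,1\}^{n\times n}$ of a simple undirected graph. The unknowns are probability vectors $\pi_1,\dots,\pi_n\in\mathbb R^K$, and node $i$ is *pure* if $\pi_i$ is a standard basis vector. Ke and Wang (2022), cited below as [KW], found the optimal rate for this problem when degrees may have very different orders of magnitude. This paper gives a short proof of their result.

### 1.1 The DCMM model and its minimax rate

Let $\Pi=[\pi_1,\dots,\pi_n]'$ and $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_n)$, with $\theta_i>0$. Let $P\in\mathbb R^{K\times K}$ be symmetric, nonnegative and nonsingular, with unit diagonal. In the degree-corrected mixed membership (DCMM) model, the entries $A_{ij}$, $i<j$, are independent, and
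$$A_{ij}\sim\mathrm{Bernoulli}(\Omega_{ij}),\qquad \Omega=\Theta\Pi P\Pi'\Theta. \tag{1.1}$$
Thus $A=\Omega-\mathrm{diag}(\Omega)+W$, where $W=A-\mathbb EA$.

Let $\bar\theta$ be the average of the $\theta_i$, and let $F_n$ be the empirical distribution of $t_i=\theta_i/\bar\theta$. The loss is $\mathcal L(\hat\Pi,\Pi)=\min_T n^{-1}\sum_i\|T\hat\pi_i-\pi_i\|_1$, where $T$ permutes the communities. The main result of [KW] is that the minimax risk equals, up to a factor $\sqrt{\log n}$,
$$\mathcal R_n=\int\min\Big\{\frac{\mathrm{err}_n}{\sqrt{t\wedge1}},\,1\Big\}\,dF_n(t),\qquad \mathrm{err}_n=\frac{K^{3/2}}{\beta_n\sqrt{n\bar\theta^2}}, \tag{1.2}$$
where $\beta_n$ measures the smallest eigenvalue of $P$ in magnitude. The result has three parts: an eigenvector bound, an error bound for a spectral algorithm, and a lower bound. These are Theorems 3.1–3.3 of [KW], and we prove all three under the same numbers. Two hypotheses need correction as printed, one on a constant and one on a tuning parameter. Section 3 explains both.

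### 1.2 A proof by isolating one node

Most of the work in [KW] goes into the eigenvector bound. To handle the dependence among the entries of the Laplacian, they attach two proxy matrices to each node. They compare the resulting eigenvectors through three lemmas for the first eigenvector and three more for the others. This occupies their Section 4 and Appendices B–C.

We use the original graph with the edges at one node removed. Two observations keep the argument short.

- After rescaling by degrees, the eigenvector equation becomes $AX=HX\hat\Lambda$, and the regularized degree matrix $H$ is *linear* in $A$. Removing the edges at a node leaves a residual that can be written down exactly and bounded with no probability.
- A crude comparison is enough. We show only that $X$ moves, in operator norm, by a multiple of its largest row norm. Bernstein's inequality then supplies the small factor.

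As a result, the auxiliary eigenvectors are never compared with population eigenvectors or split into groups. The proof closes with one scalar inequality.

### 1.3 Relation to earlier work

Leaving out a node and then solving an inequality for the largest row norm is the method of Zhong and Boumal (2018) and Abbe et al. (2020); see also Lei (2019). Agterberg et al. (2022, Lemma C.5) use it to prove an adjacency-matrix analogue of our (4.8). Apart from [KW], the closest work is Deng et al. (2021), who combine leave-one-out with the generalized eigenproblem for the Fiedler vector of a two-block model with equal expected degrees. What we add is the model-free Lemma 4.1, and the observation that it suffices under arbitrary degree heterogeneity.

Jiang and Fan (2024) use the regularized Laplacian for parameter estimation in the DCMM model. Fan et al. (2025) expand Laplacian eigenvectors through local laws. Park and Hao (2026) prove row-wise limit theorems when expected degrees are comparable and much larger than $\log^2 n$. We know of no earlier short proof of the bound in [KW].

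The simplex geometry in Appendix A is due to Jin et al. (2017). Our least-favorable configurations are adapted from [KW], whose lower bound has a precursor in Jin and Ke (2017). We analyze them by Assouad's method (see Tsybakov, 2009), which removes a packing argument, a case distinction, and a condition on $F_n$.

Besides textbook facts, we quote two results: the matrix Bernstein inequality and, for Theorem 3.2 only, the stability of successive projection, which [KW] also quote. No lemma of [KW] is used.

Section 2 recalls the algorithm, and Section 3 states the results. Sections 4 and 5 prove the eigenvector bound and the lower bound, and Section 6 is a brief discussion. Appendix A derives the error rate, and Appendix B compares hypotheses.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|Y\|_{2\to\infty}=\max_j\|e_j'Y\|$. The symbols $\lesssim$ and $\asymp$ hide factors depending only on the constants in the hypotheses. Eigenvalues are ordered by decreasing magnitude, with the positive one first in a tie. For a nonnegative matrix, the first is therefore the Perron root. Asymptotic statements are for sufficiently large $n$.

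## 2 The spectral algorithm

Let $d_i$ be the degree of node $i$ and $\bar d$ the average degree. For a constant $\tau>0$, put
$$H=\mathrm{diag}(d_1,\dots,d_n)+\tau\bar d I_n,\quad L=H^{-1/2}AH^{-1/2},\quad H_0=\mathbb EH,\quad L_0=H_0^{-1/2}\Omega H_0^{-1/2}.$$
Collect the first $K$ eigenvalues of $L$ in $\hat\Lambda=\mathrm{diag}(\hat\lambda_1,\hat\Lambda_1)$, and corresponding orthonormal eigenvectors in $\hat\Xi=[\hat\xi_1,\hat\Xi_1]$. Define $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_K)$ and $\Xi=[\xi_1,\Xi_1]$ from $L_0$ in the same way.

**Mixed-SCORE-Laplacian** ([KW]). The tuning parameters are $c,\gamma>0$.

1. Compute $\hat y_i=\hat\Xi'e_i/\hat\xi_1(i)$ and $\hat\delta_n=\min\{\sqrt K(\hat\lambda_1-\hat\lambda_2),K|\hat\lambda_K|\}$.
2. Let $\hat S=\{i:d_i\hat\delta_n^2\ge cK^3\log n\}$ and $\hat S^*=\{i\in\hat S:d_i\ge\gamma\bar d\}$.
3. Run successive projection: for $k=1,\dots,K$, choose $i_k\in\hat S^*$ so that $\hat y_{i_k}$ is farthest from the span of $\hat y_{i_1},\dots,\hat y_{i_{k-1}}$. Put $\hat b(k)=(\hat y_{i_k}'\hat\Lambda\hat y_{i_k})^{-1/2}$.
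4. For $i\in\hat S$, solve $\hat y_i=\sum_k\hat w_i(k)\hat y_{i_k}$. Set $\hat\pi_i^*(k)=\max\{\hat w_i(k)/\hat b(k),0\}$ and $\hat\pi_i=\hat\pi_i^*/\|\hat\pi_i^*\|_1$.

If $i\notin\hat S$, or if these steps leave $\hat\pi_i$ undefined, set $\hat\pi_i=K^{-1}1_K$.

## 3 Main results

Let $G=K\,\Pi'\Theta H_0^{-1}\Theta\Pi$. For constants $c_1\ge1$ and $c_2\in(0,1)$, and a sequence $\beta_n\in(0,1)$, assume
$$\|G\|\le c_1,\qquad \|G^{-1}\|\le c_1,\qquad \max_{k,l}P_{kl}\le c_1,\qquad \mathbb Ed_i\ge c_1^{-1}n\bar\theta\theta_i\ \text{ for all }i, \tag{3.1}$$
$$|\lambda_K(PG)|\ge\beta_n,\qquad \max_{k\ne1}\lambda_k(PG)\le(1-c_2)\lambda_1(PG). \tag{3.2}$$
For membership estimation we add two conditions, with constants $c_3,c_4>0$:
$$\text{the right Perron vector $\eta$ of $PG$ satisfies }\min_k\eta(k)\ge c_3\max_k\eta(k)>0, \tag{3.3}$$
$$\text{each community has a pure node $i$ with }\mathbb Ed_i\ge c_4\,\mathbb E\bar d. \tag{3.4}$$

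These conditions follow from (3.1)–(3.4) of [KW], with different constants (Appendix B). In place of the last two inequalities in (3.1), [KW] assume $\min_k\sum_i\theta_i\pi_i(k)\ge c_1\|\theta\|_1$. That inequality needs a constant of its own, since the bounds on $G$ force $c_1\geq 1$. Even then it forces $K$ to be bounded. Our (3.1) retains what their proof uses and allows $K\to\infty$.

### 3.1 Row-wise bounds for the Laplacian eigenvectors

**Theorem 3.1.** *Assume (1.1), (3.1), (3.2) and $K^2\log n/(n\bar\theta^2\beta_n^2)\to0$. Put*
$$\zeta_i=\sqrt{\frac{\theta_i\log n}{n^2\bar\theta^3}}\Big(1+\sqrt{\frac{\log n}{n\bar\theta\theta_i}}\Big).$$
*With probability $1-o(n^{-3})$, there are $\omega\in\{\pm1\}$ and an orthogonal matrix $O_1$ such that, for all $i$,*
$$|\omega\hat\xi_1(i)-\xi_1(i)|\le CK^{1/2}\zeta_i,\qquad \|e_i'(\hat\Xi_1O_1-\Xi_1)\|\le CK^{3/2}\beta_n^{-1}\zeta_i. \tag{3.5}$$
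*The constant $C$ depends only on $c_1,c_2,\tau$.*

This contains Theorem 3.1 of [KW]. That theorem also assumes (3.3) and has $K^3$ in the signal condition. Its first bound is $CK^{3/2}\alpha_n^{-1}\zeta_i$, where $\alpha_n\in[1,K]$ is a lower bound for $\lambda_1(PG)$ that represents its order.

### 3.2 The error rate of the algorithm

**Theorem 3.2.** *Assume (1.1), (3.1)–(3.4) and $\mathrm{err}_n\sqrt{\log n}\to0$. Fix $c>0$ and $0<\gamma<c_4$. With probability $1-o(n^{-3})$, there is a permutation $T$ such that, for all $i$,*
$$\|T\hat\pi_i-\pi_i\|_1\le C\min\Big\{\sqrt{\frac{K^3\log n}{n\bar\theta(\bar\theta\wedge\theta_i)\beta_n^2}},\ 1\Big\}. \tag{3.6}$$
*Consequently, $\mathbb E\mathcal L(\hat\Pi,\Pi)\le C\sqrt{\log n}\,\mathcal R_n$.*

[KW] state their rates with $\delta_n=\min\{K^{-1/2}\alpha_n,\beta_n\}\le\beta_n$, so (3.6) implies their bound. In fact $\delta_n\asymp\beta_n$. This is immediate for bounded $K$, and in general (4.3) below shows that $\lambda_1(PG)\gtrsim K$.

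**Remark.** In [KW], condition (3.4) reads $\theta_i\ge c_4\bar\theta$. This gives our (3.4) with constant $c_4/c_1^2$, so the theorem applies for $\gamma<c_4/c_1^2$. Their printed range $\gamma<c_4$ is too wide. Take $K=2$, $\theta_i\equiv1/2$, $P_{12}=1/2$, and pure communities of sizes $n/4$ and $3n/4$. Their hypotheses allow $c_4=0.9$ and $\gamma=0.8$. But $d_i/\bar d\to10/13<0.8$ uniformly on the small community. Step 3 then picks both vertices from the large community, and (3.6) fails at one of them.

### 3.3 The lower bound

Let $\mathcal Q_n(\theta)$ be the set of $(\Pi,P)$ satisfying (3.1)–(3.4) with $c_5\beta_n$ in place of $\beta_n$. The same slack $c_5$ appears in Theorem 5.2 of [KW], from which they obtain their lower bound. It changes only the constant in Theorem 3.2.

**Theorem 3.3.** *Suppose $\mathrm{err}_n\to0$ and $\max_i\theta_i^2\le c_0<1$. There are positive constants $c_1,\dots,c_5,C$, depending only on $c_0$ and $\tau$, such that*
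$$\inf_{\hat\Pi}\sup_{(\Pi,P)\in\mathcal Q_n(\theta)}\mathbb E\mathcal L(\hat\Pi,\Pi)\ge C^{-1}\mathcal R_n.$$

Relaxing the constants only enlarges the class. The bound on $\theta_i$ is the standing assumption $\Omega_{ij}\le c_0$ of [KW], applied to the node with the largest $\theta_i$, which is pure in their construction and in ours. Their Definition 3.1, which restricts $F_n$, is not needed.

## 4 Proof of the entry-wise eigenvector bounds

We use a standard fact twice. If $U$ and $V$ each have $r$ orthonormal columns, then some orthogonal $O$ satisfies
$$\|V-UO\|\le\sqrt2\,\|(I-UU')V\|. \tag{4.1}$$
Indeed, take the polar decomposition $U'V=OS$, where $0\preceq S\preceq I$. Then $(V-UO)'(V-UO)=2(I-S)\preceq2(I-S^2)=2V'(I-UU')V$.

### 4.1 The effect of isolating a node

Put
$$X=H^{-1/2}\hat\Xi=[x_1,\dots,x_n]',\qquad m=\|X\|_{2\to\infty}.$$
Let $X^{(i)}$ be the matrix $X$ computed from the graph with all edges at node $i$ removed. We fix one choice of eigenvectors for each graph, and set $X=0$ for the empty graph.

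**Lemma 4.1.** *Consider any simple graph with $\tau\bar d\ge2+4\tau$ and $|\hat\lambda_K|\ge\max\{4|\hat\lambda_{K+1}|,\ \bar d^{-1/2}\}$. For each $i$ there is an orthogonal $O$ such that*
$$\|X-X^{(i)}O\|\le C_\tau\,m\sqrt{1+d_i/\bar d}.$$

*Proof.* Let $\tilde A,\tilde H,\tilde L,\tilde\Xi$ be the counterparts of $A,H,L,\hat\Xi$ after the removal. Then
$$\tilde H_{ii}=\tau\bar d-2\tau d_i/n,\qquad H_{jj}-\tilde H_{jj}=A_{ij}+2\tau d_i/n\le H_{jj}/2\quad(j\ne i).$$
Hence $\tilde H\succeq(\tau\bar d/2)I$. Also $\tilde L=\tilde JL\tilde J$, where $\tilde J$ is diagonal with $\tilde J_{ii}=0$ and $\tilde J_{jj}=(H_{jj}/\tilde H_{jj})^{1/2}\le\sqrt2$ for $j\neq i$. The $(K+1)$st singular value of $\tilde L$ is therefore at most $2|\hat\lambda_{K+1}|$. So the projection $\Psi=I-\tilde\Xi\tilde\Xi'$, which commutes with $\tilde L$, satisfies $\|\Psi\tilde L\|\le|\hat\lambda_K|/2$.

Since $HX=AX\hat\Lambda^{-1}$, the residual $R=\tilde HX-\tilde AX\hat\Lambda^{-1}$ has rows
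$$e_i'R=\tilde H_{ii}x_i',\qquad e_j'R=A_{ij}x_i'\hat\Lambda^{-1}-(A_{ij}+2\tau d_i/n)x_j'\quad(j\ne i).$$
Using $\|\hat\Lambda^{-1}\|^2\le\bar d$ and $d_i\le n$, we get $\|R\|_F^2\lesssim m^2\bar d(\bar d+d_i)$.

The matrix $Z=\tilde H^{1/2}X$ satisfies $Z=\tilde LZ\hat\Lambda^{-1}+\tilde H^{-1/2}R$. As in Davis and Kahan (1970), applying $\Psi$ gives
$$\|\Psi Z\|\le\tfrac12\|\Psi Z\|+\|\tilde H^{-1/2}R\|,\qquad\text{so}\qquad\|\Psi Z\|\lesssim m\sqrt{\bar d+d_i}.$$
Because $(\sqrt a-\sqrt b)^2\le a-b$ for $a\ge b\ge0$, we also have
$$\|\hat\Xi-Z\|_F^2\le m^2\,\mathrm{tr}(H-\tilde H)=2(1+\tau)d_im^2.$$
By (4.1), some orthogonal $O$ satisfies
$$\|Z-\tilde\Xi O\|\le\|Z-\hat\Xi\|+\sqrt2\|\Psi\hat\Xi\|\lesssim m\sqrt{\bar d+d_i}.$$
The lemma follows from $X-X^{(i)}O=\tilde H^{-1/2}(Z-\tilde\Xi O)$. ∎

### 4.2 Population quantities and concentration

Write
$$D=n\bar\theta^2,\qquad \epsilon=\sqrt{\log n/D},\qquad s_i=\sqrt{t_i}+\epsilon,\qquad h_i=H_0(i,i).$$
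Then $\zeta_i=\epsilon s_i/\sqrt n$, and the signal condition says $K\epsilon/\beta_n\to0$. By (3.1) and $\mathbb Ed_i\le n$,
$$\mathbb Ed_i\asymp Dt_i,\qquad h_i\asymp D(1+t_i),\qquad \Omega_{ii}\le c_1Dt_i^2/n\lesssim t_i. \tag{4.2}$$

Let $M=H_0^{-1/2}\Theta\Pi$, so that $L_0=MPM'$ and $M'M=G/K$. Thus $L_0$ has rank $K$, its nonzero eigenvalues are $\lambda_k=\lambda_k(PG)/K$, and $\Xi=MB$ for a square matrix $B$. We have
$$BB'=KG^{-1},\qquad P=B\Lambda B',\qquad \|e_i'\Xi\|\lesssim\sqrt{Kt_i/n},\qquad \lambda_1\ge\frac{1_n'\Omega1_n}{\mathrm{tr}\,H_0}\ge\frac1{1+\tau}. \tag{4.3}$$
The identities restate $\Xi'\Xi=I$ and $L_0=\Xi\Lambda\Xi'$. The row bound follows from $\|e_i'\Xi\|\le\theta_ih_i^{-1/2}\|B\|$. The last bound is the Rayleigh quotient at $H_0^{1/2}1_n$.

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) gives the following, with an absolute constant $C$.

> Let $Z_j$ be independent centered matrices with at most $n$ rows and $n$ columns. Suppose $\|Z_j\|\le a$, and that $\sum\mathbb EZ_jZ_j'$ and $\sum\mathbb EZ_j'Z_j$ have norm at most $v$. Then $\|\sum Z_j\|\le C(\sqrt{v\log n}+a\log n)$ with probability at least $1-n^{-5}$.

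Let $Y$ have $n$ rows and at most $n$ columns, and be independent of row $i$ of $A$. Condition on $Y$ and take $Z_j=W_{ij}e_j'Y$, $a=\|Y\|_{2\to\infty}$ and $v=a^2\mathbb Ed_i$. This gives
$$\|e_i'WY\|\lesssim D\epsilon s_i\|Y\|_{2\to\infty}. \tag{4.4}$$
The summands $W_{ij}(e_ie_j'+e_je_i')/\sqrt{h_ih_j}$, $i<j$, have $a,v\lesssim1/D$. They give
$$\|H_0^{-1/2}WH_0^{-1/2}\|\lesssim\epsilon. \tag{4.5}$$

Let $\mathcal E$ be the event that (4.5) holds and that (4.4) holds for every $i$ and each of
$$Y=1_n,\qquad Y=I_n,\qquad Y=X^{(i)}.$$
Its probability is $1-O(n^{-4})$. The rest of the proof is deterministic on $\mathcal E$.

The choice $Y=1_n$ gives $|d_i-\mathbb Ed_i|\lesssim D\epsilon s_i\lesssim\epsilon h_i$. Averaging gives $|\bar d-\mathbb E\bar d|\lesssim\epsilon D$. So $J=H_0^{1/2}H^{-1/2}$ satisfies $\|J-I\|\lesssim\epsilon$. Now write
$$N:=L-L_0=(JL_0J-L_0)+H^{-1/2}(A-\Omega)H^{-1/2}. \tag{4.6}$$
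The last term has norm $O(\epsilon)$, by (4.2) and (4.5). Moreover $\|L\|\le1$, since $L$ is similar to the substochastic matrix $H^{-1}A$. Hence $\|L_0\|\le2$ and $\|N\|\lesssim\epsilon$. Weyl's inequalities, with (3.2) and (4.3), yield
$$\hat\lambda_1\gtrsim1,\quad |\hat\lambda_K|\ge\frac{\beta_n}{2K},\quad |\hat\lambda_{K+1}|\lesssim\epsilon,\quad \min\{\hat\lambda_1-\lambda_k,\ \lambda_1-\hat\lambda_k,\ \hat\lambda_1-\hat\lambda_k\}\gtrsim1\ \ (k\ge2). \tag{4.7}$$
Since $\bar d\asymp D\to\infty$ and $\beta_n/K\gg\epsilon\ge D^{-1/2}$, Lemma 4.1 applies.

### 4.3 Proof of Theorem 3.1

Put $\mu=\sqrt{K/n}+\sqrt D\,m$. We bound the errors in terms of $\mu$, and then bound $\mu$.

*Step 1: one row of the noise.* Fix $i$, and let $\Delta=X-X^{(i)}O$ be as in Lemma 4.1. Then $\|\Delta\|\lesssim m\sqrt{1+t_i}$ and $\|X^{(i)}\|_{2\to\infty}\le m+\|\Delta\|$. By (4.4) for $Y=X^{(i)}$ and $Y=I_n$,
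$$\|e_i'WX\|\le\|e_i'WX^{(i)}\|+\|e_i'W\|\,\|\Delta\|\lesssim D\epsilon s_i\,m\sqrt{1+t_i}. \tag{4.8}$$
The same bound holds for $\|e_i'(A-\Omega)X\|$, because $\Omega_{ii}\lesssim t_i$ and $D\epsilon\ge1$. Also $\|e_i'(JL_0J-L_0)\|\lesssim\epsilon\|e_i'L_0\|\le2\epsilon\|e_i'\Xi\|$. Insert these bounds in (4.6), and use (4.3) and $H_{ii}\asymp D(1+t_i)$. We obtain
$$\|e_i'N\hat\Xi\|\lesssim\epsilon s_i\mu. \tag{4.9}$$

*Step 2: one row of the eigenvectors.* Let $(V,\hat V,\Gamma,g)$ be either $(\xi_1,\hat\xi_1,\hat\lambda_1,1)$ or $(\Xi_1,\hat\Xi_1,\hat\Lambda_1,\beta_n/K)$. In both cases $\|\Gamma^{-1}\|\lesssim1/g$. The columns of $\hat V-N\hat V\Gamma^{-1}=L_0\hat V\Gamma^{-1}$ lie in the range of $\Xi$, so $\|(I-\Xi\Xi')\hat V\|\lesssim\epsilon/g$.

The identity $(\hat\lambda_l-\lambda_k)\xi_k'\hat\xi_l=\xi_k'N\hat\xi_l$ and the gaps in (4.7) give $\|\Xi_1'\hat\xi_1\|+\|\xi_1'\hat\Xi_1\|\lesssim\epsilon$. Thus $\|(I-VV')\hat V\|\lesssim\epsilon/g$. By (4.1), some orthogonal $O_V$ satisfies
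$$\|\hat V-VO_V\|\lesssim\epsilon/g. \tag{4.10}$$
The same range property gives
$$\hat V-VO_V=\Xi\Xi'\big(\hat V-VO_V-N\hat V\Gamma^{-1}\big)+N\hat V\Gamma^{-1}.$$
The bracket has norm $O(\epsilon/g)$. Taking row $i$, and using (4.3) and (4.9), we get
$$\|e_i'(\hat V-VO_V)\|\lesssim\epsilon s_i\mu/g. \tag{4.11}$$

*Step 3: the bound on $\mu$.* By (4.3) and the two cases of (4.11),
$$\sqrt D\,\|x_i\|\asymp\frac{\|e_i'\hat\Xi\|}{\sqrt{1+t_i}}\lesssim\sqrt{K/n}+\frac{K\epsilon}{\beta_n}\,\mu.$$
Maximize over $i$. Since $K\epsilon/\beta_n\to0$, we conclude that $\mu\lesssim\sqrt{K/n}$. The right side of (4.11) is then $O(\sqrt K\zeta_i/g)$. This is (3.5), with $\omega$ and $O_1$ equal to $O_V'$ in the two cases. ∎

## 5 Least-favorable configurations and proof of Theorem 3.3

Order the nodes so that $\theta_1\ge\dots\ge\theta_n$. Put $f_i=\min\{\mathrm{err}_n/\sqrt{t_i\wedge1},1\}$. This sequence is nondecreasing, and its average is $\mathcal R_n$. Let $\kappa\le1/2$ be a small constant, and let $\nu=\kappa\beta_n$. Implied constants in this section do not depend on $\kappa$.

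Take $P=(1-\nu)1_K1_K'+\nu I_K$. Make the first $n_1=\lceil n/2\rceil$ nodes pure, assigning them to the $K$ communities cyclically. For each array of signs $\sigma=(\sigma_{il})$, complete the matrix $\Pi^\sigma$ by
$$\pi_i=\frac1K\Big[1_K+\kappa f_i\sum_{l\le K/2}\sigma_{il}(e_{2l-1}-e_{2l})\Big],\qquad i>n_1.$$
These mixed nodes have $t_i\le n/i\le2$.

*The configurations are admissible.* Let $\varphi(t)$ be $t$ or $t^2/(1+t)$. By Jensen's inequality, $n/2\le\sum_i\varphi(t_i)\le n$. The pure nodes carry at least half of this sum. By the cyclic assignment, their totals in different communities differ by at most $t_1\le\sqrt{n/D}=o(n/K)$. The mixed nodes have $\pi_i(k)\le2/K$. Therefore
$$\sum_{i\le n_1}\varphi(t_i)\pi_i(k)\asymp\sum_{i\le n}\varphi(t_i)\pi_i(k)\asymp n/K\qquad\text{for all }k. \tag{5.1}$$

The entries of $P$ lie in $[1/2,1]$, so $\mathbb Ed_i\asymp Dt_i$ and $\theta_i^2/h_i\asymp n^{-1}t_i^2/(1+t_i)$. By (5.1), the nonnegative matrix $G=K\sum_i\theta_i^2h_i^{-1}\pi_i\pi_i'$ has row sums $\asymp1$, and the pure nodes alone give $\lambda_{\min}(G)\gtrsim1$. This proves (3.1).

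All entries of $PG=(1-\nu)1_K(G1_K)'+\nu G$ are $\asymp1$. This gives (3.3) and $\lambda_1(PG)\asymp K$. The matrix $G^{1/2}PG^{1/2}$ is a positive rank-one perturbation of $\nu G$, so its other eigenvalues are $\asymp\nu$ by interlacing. For small $\kappa$ this gives (3.2), with $c_5\asymp\kappa$.

Finally, $n\le Kt_1+nt_K$ shows that $t_K\ge1/2$, which gives (3.4). These estimates also verify the conditions in the form printed in [KW], whose balance constant is of order $1/K$ by (5.1).

*The loss is a weighted Hamming distance.* Column $k$ of $\Pi^\sigma$ is within $\ell^1$-distance $\kappa n/K\le n/(2K)$ of column $k$ of $\Pi^{\tilde\sigma}$. The pure nodes put it at distance at least $2\lfloor n_1/K\rfloor\ge n/(2K)$ from every other column. So the identity permutation is optimal, and
$$\mathcal L(\Pi^{\tilde\sigma},\Pi^\sigma)=\frac{4\kappa}{nK}\sum_{i,l}f_i\,1\{\tilde\sigma_{il}\ne\sigma_{il}\}. \tag{5.2}$$

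*No sign can be recovered reliably.* Flipping $\sigma_{il}$ changes only the edge probabilities $\Omega_{ij}$, $j\ne i$. Each changes by $2\kappa\nu f_iK^{-1}\theta_i\theta_j|\pi_j(2l-1)-\pi_j(2l)|$. The Kullback–Leibler divergence between Bernoulli$(p)$ and Bernoulli$(q)$ is at most $(p-q)^2/[q(1-q)]$, and $\theta_i\theta_j/2\le\Omega_{ij}\le c_0$. By (5.1), the two laws of $A$ satisfy
$$\mathrm{KL}\lesssim\frac{\kappa^2\nu^2f_i^2}{K^2}\,\theta_i\sum_j\theta_j\big[\pi_j(2l-1)+\pi_j(2l)\big]\lesssim\kappa^4\frac{t_if_i^2}{\mathrm{err}_n^2}\le2\kappa^4.$$
For small $\kappa$, Pinsker's inequality bounds their total variation distance by $1/2$. Under the uniform prior on $\sigma$, every estimator of $\sigma_{il}$ therefore errs with probability at least $1/4$.

Given $\hat\Pi$, let $\hat\sigma$ minimize $\mathcal L(\hat\Pi,\Pi^{\hat\sigma})$. The triangle inequality gives $\mathcal L(\Pi^{\hat\sigma},\Pi^\sigma)\le2\mathcal L(\hat\Pi,\Pi^\sigma)$. Averaging (5.2) over the prior yields
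$$\max_\sigma\mathbb E\mathcal L(\hat\Pi,\Pi^\sigma)\ge\frac{\kappa\lfloor K/2\rfloor}{2nK}\sum_{i>n_1}f_i\gtrsim\kappa\mathcal R_n,$$
where the last step uses that $f_i$ is nondecreasing. ∎

## 6 Discussions

The dependence among the entries of $L$ is the obstacle that [KW] emphasize. In the equation $AX=HX\hat\Lambda$, it amounts to the explicit terms $A_{ij}+2\tau d_i/n$ in a residual. Severe heterogeneity enters through the factor $\sqrt{1+d_i/\bar d}$ in Lemma 4.1. This factor is large at a hub, but the normalization $H_{ii}^{-1/2}$ cancels it between (4.8) and (4.9). For this reason the eigenvector proof needs no separate treatment of high-degree and low-degree nodes.

## A Proof of Theorem 3.2

We use Theorem 3 of Gillis and Vavasis (2014) in the following form, with an absolute constant $C$.

> Let $Q=[q_1,\dots,q_K]$ be nonsingular with condition number $\chi$. Let finitely many points $y_i$ lie in the convex hull of the $q_k$ and include every $q_k$. Suppose $\|z_i-y_i\|\le a$ for all $i$, where $a\le\sigma_{\min}(Q)/(C\sqrt K\chi^2)$. Then successive projection on the $z_i$ returns points $\hat q_k$ that, after relabeling, satisfy $\|\hat q_k-q_k\|\le C\chi^2a$.

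Work on $\mathcal E$. Put $\rho=K^{3/2}\epsilon/\beta_n\to0$ and $\rho_i=\rho/\sqrt{t_i\wedge1}$. Call node $i$ *good* if $\rho_i\le\kappa$, for a small constant $\kappa$ on which implied constants do not depend. Since the $\ell^1$-error is at most 2, it suffices to bound it by $O(\rho_i)$ at good nodes.

*The population simplex.* By (4.3), all singular values of $B$ are $\asymp\sqrt K$, and $PGB=KB\Lambda$. So $b=Be_1$ is a Perron vector of $PG$, and we choose the sign of $\xi_1$ to make it positive. By (3.3), $b(k)\asymp1$. Hence
$$\xi_1(i)=\theta_ih_i^{-1/2}\,b'\pi_i\asymp\sqrt{t_i(t_i\wedge1)/n}.$$
The points $y_i=\Xi'e_i/\xi_1(i)$ satisfy
$$y_i=Qw_i,\qquad Q=B'\mathrm{diag}(b)^{-1},\qquad w_i=\mathrm{diag}(b)\pi_i/(b'\pi_i).$$
Here $w_i$ is a probability vector, and all singular values of $Q$ are $\asymp\sqrt K$. From $P=B\Lambda B'$ and (3.1), the columns of $Q$ satisfy
$$q_k'\Lambda q_k=b(k)^{-2},\qquad\|\Lambda q_k\|=\|B^{-1}Pe_k\|/b(k)\lesssim1. \tag{A.1}$$

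*The empirical points.* Let $\bar\Xi=[\omega\hat\xi_1,\hat\Xi_1O_1]$ and $z_i=\bar\Xi'e_i/(\omega\hat\xi_1(i))$. The $z_i$ are the images of the $\hat y_i$ under a single orthogonal map, so they give the same $i_k$ and $\hat w_i$. A good node has $\epsilon\le\kappa\sqrt{t_i}$. Hence (3.5) gives
$$|\omega\hat\xi_1(i)/\xi_1(i)-1|\lesssim\rho_i/K,\qquad\|e_i'(\bar\Xi-\Xi)\|/\xi_1(i)\lesssim\rho_i.$$
As $\|y_i\|\lesssim\sqrt K$, it follows that $\|z_i-y_i\|\lesssim\rho_i$ at good nodes.

*Trimming and vertex hunting.* By (4.7), $\hat\delta_n\gtrsim\beta_n$. A good node has $|d_i-\mathbb Ed_i|\lesssim\kappa Dt_i$, so
$$d_i\hat\delta_n^2\gtrsim Dt_i\beta_n^2\ge\kappa^{-2}K^3\log n.$$
For small $\kappa$, all good nodes thus lie in $\hat S$.

Recall that $|d_i-\mathbb Ed_i|\lesssim\epsilon D(1+t_i)$ and $\bar d=(1+o(1))\mathbb E\bar d$. Every node of $\hat S^*$ therefore has $t_i\gtrsim1$, so it is good and $\rho_i\lesssim\rho$. The pure nodes in (3.4) are good as well, and they lie in $\hat S^*$ because $\gamma<c_4$. The quoted theorem now gives, after relabeling, $\|\hat q_k-q_k\|\lesssim\rho$ for $\hat q_k=z_{i_k}$.

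*The weights.* Let $\hat Q=[\hat q_1,\dots,\hat q_K]$. Then $\|\hat Q-Q\|\lesssim\sqrt K\rho$, so $\|\hat Q^{-1}\|\lesssim K^{-1/2}$. For good $i$,
$$\|\hat w_i-w_i\|_1\le\sqrt K\,\big\|\hat Q^{-1}[z_i-y_i-(\hat Q-Q)w_i]\big\|\lesssim\rho_i.$$

Next put $u=\Xi q_k$ and $\hat u=\bar\Xi\hat q_k$, so that $b(k)^{-2}=u'L_0u$ and $\hat b(k)^{-2}=\hat u'L\hat u$. By (4.10), $\|\bar\Xi-\Xi\|\lesssim\rho/\sqrt K$, and hence $\|\hat u-u\|\lesssim\rho$. Using (A.1),
$$|\hat b(k)^{-2}-b(k)^{-2}|\le\|N\|\|\hat u\|^2+2\|\Lambda q_k\|\|\hat u-u\|+\|L_0\|\|\hat u-u\|^2\lesssim K\epsilon+\rho\lesssim\rho.$$

The vector $\pi_i^*=\mathrm{diag}(b)^{-1}w_i=\pi_i/(b'\pi_i)$ is nonnegative and has $\|\pi_i^*\|_1\asymp1$. The last two displays give $\|\hat\pi_i^*-\pi_i^*\|_1\lesssim\rho_i$. Therefore
$$\|\hat\pi_i-\pi_i\|_1\le2\|\hat\pi_i^*-\pi_i^*\|_1/\|\pi_i^*\|_1\lesssim\rho_i,$$
which proves (3.6).

For the risk bound, average (3.6) over $i$. The complement of $\mathcal E$ contributes $O(n^{-4})$, while $\mathcal R_n\ge\mathrm{err}_n\gtrsim n^{-1/2}$. ∎

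## B Comparison of the regularity conditions

Our (3.2), (3.3) and the bounds on $G$ are among the hypotheses of [KW], whose matrix $D_\theta$ is $H_0$ (see their Appendix A). Condition (3.4) was treated in Section 3.2. It remains to derive the last two inequalities in (3.1) from their balance condition
$$\min_k\sum_i\theta_i\pi_i(k)\ge a\,n\bar\theta,\qquad\text{for a constant }a>0. \tag{B.1}$$

Since $G\succeq K\theta_i^2h_i^{-1}\pi_i\pi_i'$ and $\|\pi_i\|^2\ge1/K$, we have $\theta_i^2\le c_1h_i\le c_1(1+\tau)n$. Hence $\max_i\theta_i/(n\bar\theta)\lesssim D^{-1/2}\to0$. By (B.1) and the nonnegativity of $P$,
$$e_i'\Omega1_n\ge a\,n\bar\theta\theta_i\,\pi_i'P1_K,\qquad\Omega_{ii}\le\theta_i^2\,\pi_i'P1_K.$$
As $\pi_i'P1_K\ge1$, it follows that $\mathbb Ed_i\ge\frac12e_i'\Omega1_n\ge\frac a2n\bar\theta\theta_i$.

The row sums of $H_0^{-1}\Omega$ are then at most 2, so $\|\Lambda\|\le2$. Summing (B.1) over communities gives $K\le1/a$. The two identities in (4.3) use only that $G$ is invertible, and they give $\|P\|\le2c_1K\le2c_1/a$. This proves (3.1).

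One may instead read (B.1) with $a/K$ in place of $a$, so that $K$ can grow, and take the entries of $P$ to be bounded, as [KW] do in their proof of Lemma B.2. Our conditions hold under this reading too. Normalize $\max_k\eta(k)=1$. The last bound in (4.3) needs no hypothesis, and with (3.3) it gives
$$K\lesssim e_k'PG\eta\le c_1\sqrt K\,\|Pe_k\|.$$
Thus $e_k'P1_K\gtrsim\|Pe_k\|^2\gtrsim K$, and so $e_i'\Omega1_n\gtrsim n\bar\theta\theta_i$. Since $\Omega_{ii}\lesssim\theta_i^2=o(n\bar\theta\theta_i)$, we again obtain (3.1). ∎
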